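# WHEN DO COMPARISONS IMPROVE A POLICY? THE EXACT WORST CASE OF PERSISTENT COMPLETION GUIDANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value learner can be guided by matching its action gaps to the advantages of a fixed completion policy, as COMPASS does with a centered loss. With exact advantages, zero guidance gives an optimal policy and infinitely strong guidance gives one step of policy improvement. We ask whether the weights in between also improve on the completion policy. They need not. For quadratic guidance of weight $\beta$, nonnegative rewards, and horizon $H$, the worst-case ratio of the completion policy's return to the converged learner's is exactly $(1+\frac{\beta}{1+\beta})^{H-2}$. Our main theorem treats general backup rules: under a mild nondegeneracy condition, it gives the asymptotic worst-case loss per step of any shift-equivariant rule as a minimum over one scalar. This yields a necessary and sufficient condition for policy improvement, which every informative, finite, convex comparison loss violates. Anchoring residuals at their detached minimum restores the guarantee at every guidance weight. We also determine the exact worst case of following Best-of-$K$ scores in deterministic environments.

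## 1 INTRODUCTION

A practitioner who distills rollouts of an existing policy into action comparisons expects the guided learner to do at least as well as that policy. COMPASS (Anonymous, 2027) supplies such comparisons through a centered auxiliary loss. Its analysis shows that guidance is asymptotically harmless if it matches the optimal gaps or is eventually withdrawn.

Suppose it is never withdrawn, but its scores are the exact advantages of the completion policy $\mu$. The learner then combines two signals, each of which would suffice to match or beat $\mu$. Does the combination?

Consider a state where stopping pays 10, and $\mu$ stops. Continuing leads to a final choice between 16 and 0, where $\mu$ takes 0. The Bellman targets are $(10,16)$ and the completion values are $(10,0)$. Quadratic centered guidance with $\beta=1$ averages the two gaps and keeps the mean of the targets, giving Q-values $(14,12)$. The learner stops and earns 10, but reports 14. Now prepend a choice between entering this state and taking a sure 11, which $\mu$ takes. The guided gap is $\frac12(14-11)+\frac12(10-11)>0$, so the learner enters. It earns 10, while guidance alone earns 11 and TD learning alone earns 16.

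Preserving the statewise mean has moved value from a rejected action to the selected one, and bootstrapping has carried it upstream. We determine how far this effect can compound, and exactly which rules avoid it.

## 2 RELATED WORK

**Policy improvement.** Nonnegative expected advantage at every state guarantees improvement (Howard, 1960; Kakade & Langford, 2002). It remains the defining condition of greedification operators (Oren et al., 2026). The closest precursors of our positive results are $\kappa$-greedy improvement (Efroni et al., 2018) and heuristic-guided RL (Cheng et al., 2021). They blend a learned value with a baseline's absolute value, and we borrow their mixed value function. These works give sufficient conditions. We prove a converse over a whole class of rules, with a matching loss rate.

**Modified backups and centering.** General backups are studied by Littman & Szepesvári (1996), Bellemare et al. (2016), and Geist et al. (2019). Our main theorem assumes no monotonicity, continuity, or contraction. Subtracting a mean or a maximum appears in dueling networks (Wang et al., 2016), and behavior-weighted centering appears in Tang et al. (2023). Agrawal et al. (2026) and Sabbaghi et al. (2026) give examples in which a policy-distillation step reduces reward. Our results concern converged value learning.

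**Best-of-$K$.** Setlur et al. (2025) use Best-of-$K$ provers for process rewards, and Poiani et al. (2026) study max@$k$ as an objective. Green (1987) showed that preferences lacking quasi-convexity can be exploited sequentially. We compute the exact finite-horizon price of this phenomenon for Best-of-$K$ scores.

## 3 PROBLEM SETUP

We consider finite acyclic MDPs with $m\ge2$ actions per nonterminal state, rewards $r(s,a)$, and an arbitrary initial distribution. Every trajectory terminates after at most $H$ decisions. Returns are undiscounted, as in the RL4RS experiments of COMPASS, and terminal values are zero.

We write $J(\pi)$, $V^\pi$, $Q^\pi$, and $A^\pi=Q^\pi-V^\pi$ as usual, and $P_af=\mathbb E[f(s')\mid s,a]$. For a vector $x$ over actions, $\bar x$ is its uniform mean, $Cx=x-\bar x\mathbf 1$, and $\mathrm{sp}(x)=\max x-\min x$. The Huber loss $h_\delta$ has derivative $\psi_\delta(t)=\min\{\delta,\max\{-\delta,t\}\}$, and $\delta=\infty$ is the quadratic case. The guidance weight $\beta\in(0,\infty)$ is constant, and $\varepsilon=\beta/(1+\beta)$.

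## 4 METHOD

### 4.1 Comparison rules

At each state, a rule receives the completion distribution $\mu$, its advantage vector $A$ (so $\mu\cdot A=0$), and Bellman targets $y\in\mathbb R^m$. It returns an action distribution $\pi$ and a value $v$. We call $\omega=(\mu,A,y,\pi,v)$ a *backup*.

A *comparison rule* is a set $\mathcal R$ of backups that has at least one output for every input and is closed under
$$(y,v)\mapsto(y+c\mathbf 1,\,v+c),\qquad c\in\mathbb R .$$
A *solution* on an MDP is a pair $(\pi,V)$ such that, at every nonterminal state,
$$\big(\mu(s),\,A^\mu(s,\cdot),\,(r+PV)(s,\cdot),\,\pi(s),\,V(s)\big)\in\mathcal R .$$
Solutions exist by backward induction. Let $L_H$ be the supremum of $J(\mu)-J(\pi)$ over MDPs of horizon at most $H$, completion policies, and solutions. The rule is **safe** if $L_H\le0$ for every $H$.

A rule is *responsive* if $v$ is unbounded above on its backups with $y=A$. This asks only that it can report a large gain over $\mu$ in some one-step problem. Value iteration, greedy rollout with $v=\pi\cdot y$, and all rules below are responsive.

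### 4.2 Guidance through an auxiliary loss

A *comparison loss* $\ell(q,T)$ is a real-valued function that is convex in $q$ and unchanged when a constant is added to $q$ or to the scores $T$. With $T=A$, it defines the rule
$$q=\arg\min_{q'}\ \tfrac12\|q'-y\|^2+\ell(q',T),\qquad v=\max q,\qquad \pi\text{ greedy for }q. \tag{1}$$
The loss is *informative* if $\ell(q,T)<\ell(0,T)$ for some $q,T$, meaning that it sometimes prefers an ordering to indifference. Examples include softmax distillation, pairwise ranking losses on Q-values, and the margin loss of Hester et al. (2018) applied to the top-scored action.

Centered guidance takes $\ell=\beta\sum_a h_\delta([C(q-T)]_a)$, so that
$$q=y-\beta C\psi_\delta(C(q-T)). \tag{2}$$
For constant $\beta$, the tabular dynamics analyzed by Anonymous (2027) converge to the solution of (2); see Appendix A.3.

### 4.3 Changing the anchor

We study two modifications, writing $e=q-T$ for the residual.

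**Weighted centering.** For a probability vector $\nu=\nu(\mu)$, use $q=y-\beta\,(e-(\nu\cdot e)\mathbf 1)$.

**Minimum anchoring.** Use the loss $\beta\sum_a h_\delta(e_a-\mathrm{sg}[\min e])$, where sg stops gradients. At each state, the dynamics are
$$\dot q=y-q-\beta\,\psi_\delta\big(e-(\min e)\mathbf 1\big),\qquad y=r+P\max_{a'}Q. \tag{3}$$
This update does not need $\mu$ and ignores the level of $T$. In the quadratic region, its auxiliary term acts on every action gap exactly as centered guidance does.

## 5 THEORETICAL ANALYSIS

We first treat arbitrary rules, then specialize. All proofs are in Appendix A.

### 5.1 What a comparison rule can lose

For a backup, let $g=\pi\cdot A$ be the advantage it selects. Let $b=v-\pi\cdot y$ be the amount by which it overstates the target of its own choice. Define
$$\phi(\lambda)=\sup_{\omega\in\mathcal R}\big[\lambda b-(1-\lambda)g\big]_+,\qquad u=\sup_{\omega\in\mathcal R}\big[\min(y-A)-v\big]_+ .$$
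Both quantities concern a single state. They may be infinite, and we set $0\cdot\infty=0$.

**Theorem 1 (Exact loss rate).** For every responsive comparison rule,
$$\lim_{H\to\infty}\frac{L_H}{H}=\rho:=\min_{\lambda\ge0}\ \{\phi(\lambda)+\lambda u\},$$
and $L_H\le\rho H$ for every $H$. For each $\rho'<\rho$ and all large $H$, a loss of at least $\rho'H$ occurs with rewards in a finite set independent of $H$.

**Corollary 1 (Characterization of policy improvement).** A responsive comparison rule is safe if and only if either $g\ge0$ for all its backups, or there is one $\lambda>0$ such that all its backups satisfy
$$\lambda b\le(1-\lambda)g\qquad\text{and}\qquad v\ge\min(y-A). \tag{4}$$
In the second case, $V^\pi\ge(1-\lambda)V^\mu+\lambda V\ge V^\mu$.

The first case is the classical improvement condition. A rule that ever departs from it must pay for overstatement with advantage, at one fixed exchange rate. However nonlinear the rule is, there is no other way for it to be safe.

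### 5.2 Why comparison losses fail

Call a rule *blind* if its outputs depend on $(\mu,A)$ only through the gaps $A_a-A_{a'}$. A learner that holds only centered scores is blind.

**Theorem 2 (Blind rules).**

(a) A responsive blind rule is safe if and only if either it always selects among the maximizers of $A$, or it always satisfies
$$\max A+\min(y-A)\le v\le\pi\cdot y. \tag{5}$$

(b) For every informative comparison loss and every $m\ge2$, rule (1) is unsafe. It loses $\Omega(H)$ relative to $\mu$ on MDPs with uniformly bounded rewards.

The obstruction in (b) is that shift invariance forces $\bar q=\bar y$. Changing the shape or weight of the loss cannot remove it.

### 5.3 How much centered guidance loses

Let $\Gamma_{H,m}$ be the least constant such that $J(\mu)\le\Gamma_{H,m}J(\pi)$ for quadratic centered guidance on all MDPs with nonnegative rewards.

**Theorem 3 (Worst case of centered guidance).**

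(a) For finite $\delta$, rule (2) has loss rate $\rho=2\beta\delta(1-1/m)$.

(b) For $\delta=\infty$ and $H\ge2$,
$$\big(1+\varepsilon(1-2/m)\big)^{H-2}\le\Gamma_{H,m}\le(1+\varepsilon)^{H-2}.$$
In particular, $\sup_m\Gamma_{H,m}=(1+\varepsilon)^{H-2}$. The lower bound holds for every finite $\delta$ as well.

The lower bound in (b) uses deterministic transitions, a deterministic completion policy, and rewards only at termination. Its completion returns have no variance, so it applies to every $K$ and every shrinkage level in COMPASS. With $\beta=1$ and 284 actions, $\Gamma_{H,m}$ lies between 16.8 and 17.1 at $H=9$, and exceeds $8\times10^5$ at $H=36$.

By contrast, uncentered quadratic regression onto the returns $Q^\mu$ gives $Q=r+P[(1-\varepsilon)V+\varepsilon V^\mu]$. This is $\kappa$-greedy improvement, which never falls below $\mu$ (Efroni et al., 2018). In the worst case, discarding the stale return level is what forfeits the guarantee.

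### 5.4 Which anchors restore improvement

**Theorem 4 (Safe anchors).**

(a) Weighted centering is safe if and only if $\nu(\mu)=\mu$ for every $\mu$.

(b) For any fixed scores $T$ and any $\beta,\delta$, the dynamics (3) converge from every initialization to a unique equilibrium. Its greedy policy satisfies, for every policy $\sigma$,
$$J(\pi)\ge J(\sigma)-\varepsilon H\max_s\mathrm{sp}\big(T(s,\cdot)-Q^\sigma(s,\cdot)\big).$$
In particular, minimum anchoring with $T=A^\mu$ is safe.

Thus uniform centering is correct for a uniform completion policy, and minimum anchoring works for all completion policies at once. The latter escapes Theorem 2(b) because detaching the anchor lets the statewise mean fall.

### 5.5 What Best-of-$K$ changes

Following exact mean advantages greedily is safe. COMPASS also scores an action by $B_K(F)$, the expected maximum of $K$ independent draws from its completion-return distribution $F$.

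**Theorem 5 (Following Best-of-$K$ scores).** Let $K\ge2$, $H\ge2$, and $m\ge3$, and let $\pi$ be greedy for the exact Best-of-$K$ scores. Over deterministic MDPs with nonnegative rewards and all completion policies, the least $\Gamma$ with $J(\mu)\le\Gamma J(\pi)$ is
$$c_K^{\,H-2},\qquad c_K=1+\max_{0\le w\le1}(w-w^K)=1+(K-1)K^{-K/(K-1)} .$$

Here $c_2=5/4$ and $c_{64}\approx1.92$. The loss occurs even though every successful completion could be reproduced exactly.

## 6 CONCLUSION, LIMITATIONS, AND FUTURE WORK

**Conclusion.** Exact comparisons and exact Bellman backups can combine into a policy worse than the one that supplied the comparisons. A single-state test decides whether a rule permits this. Centered guidance fails the test, and minimum anchoring passes it.

**Limitations.** These are worst-case results for tabular equilibria under persistent guidance. They do not apply once guidance is withdrawn. We ran no experiments, and do not claim that this mechanism explains the degradation under constant guidance reported for COMPASS. The upper bounds in Theorems 1–4 extend to discounting, viewed as random termination. We have not proved matching lower bounds for a fixed discount below one.

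**Future work.** Minimum anchoring changes one line of the loss. Its behavior with function approximation, where a minimum over many noisy residuals may be too pessimistic, remains to be tested.

## REFERENCES

R. Agrawal, J. Fein-Ashley, and P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152, 2026.

Anonymous. COMPASS: Completion-based process advantage supervision for sequential recommendation. Submitted to *ICLR*, 2027.

M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos. Increasing the action gap: New operators for reinforcement learning. *AAAI*, 2016.

C.-A. Cheng, A. Kolobov, and A. Swaminathan. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.

F. Delbaen. A remark on the structure of expectiles. arXiv:1307.5881, 2013.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

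M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.

J. Green. "Making book against oneself," the independence axiom, and nonlinear utility theory. *Quarterly Journal of Economics*, 102(4), 1987.

T. Hester et al. Deep Q-learning from demonstrations. *AAAI*, 2018.

R. A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

M. L. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. *ICML*, 1996.

Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.

R. Poiani, M. Bernasconi, and A. Celli. Theoretical foundations of max@k reinforcement learning. arXiv:2607.17823, 2026.

M. Sabbaghi, G. Pappas, H. Hassani, and A. Javanmard. When to follow the teacher: Advantage-based on-policy distillation. arXiv:2610.31563, 2026.

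A. Setlur et al. Rewarding progress: Scaling automated process verifiers for LLM reasoning. *ICLR*, 2025.

Y. Tang, R. Munos, M. Rowland, and M. Valko. VA-learning as a more efficient alternative to Q-learning. *ICML*, 2023.

Z. Wang et al. Dueling network architectures for deep reinforcement learning. *ICML*, 2016.

## A THEORY DETAILS

For a backup, write $d=y-A$ and $x=b+g=v-\pi\cdot d$. Then $\lambda b-(1-\lambda)g=\lambda x-g$.

### A.1 The loss rate

We prove Theorem 1 by telescoping for the upper bound, dualizing, and realizing every strictly feasible point of the resulting convex program by an MDP.

**Upper bound.** Fix a solution and put $D=V-V^\mu$. At state $s$, we have $d_a=V^\mu(s)+P_aD$. Hence
$$x(s)=D(s)-\sum_a\pi(a\mid s)P_aD,\qquad D(s)\ge\min_aP_aD-u .$$
The inequality gives $D\ge-uH$ by induction. The equality telescopes to $\mathbb E_\pi\sum_t x(s_t)=\mathbb E D(s_0)$. Telescoping $V^\mu$ likewise gives $\mathbb E_\pi\sum_t g(s_t)=J(\pi)-J(\mu)$. For every $\lambda\ge0$, therefore,
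$$J(\mu)-J(\pi)=\mathbb E_\pi\sum_t(\lambda x-g)(s_t)-\lambda\,\mathbb E D(s_0)\le H\big(\phi(\lambda)+\lambda u\big). \tag{6}$$

**Duality.** Let $Z\subset\mathbb R^2$ be the convex hull of the origin and the pairs $(x,g)$ of all backups in $\mathcal R$. Then $\phi(\lambda)=\sup_Z(\lambda x-g)$. We claim that
$$\rho=\sup\{-g:(x,g)\in Z,\ x>-u\}, \tag{7}$$
and that the minimum defining $\rho$ is attained.

If $u=\infty$, both sides equal $\phi(0)$. Otherwise, $\phi(\lambda)+\lambda u$ is the Lagrangian dual function for maximizing $-g$ over $Z$ subject to $x+u\ge0$. Responsiveness supplies a point with $x>0$, so Slater's condition holds. Strong duality and dual attainment follow, trivially so if the primal value is infinite. Mixing with the Slater point shows that making the constraint strict leaves the supremum unchanged.

**Choice of backups.** Fix $(x,g)\in Z$ with $x>-u$. Write it as a finite mixture, with weights $p_i$, of the origin ($i=0$) and the pairs of backups $\omega_i$ ($i\ge1$). Call the numbers $d_a-v$ the *increments* of a backup.

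If $x>0$, set $u'=0$. Otherwise $0\le-x<u$, so there is a backup $\omega^-$ whose smallest increment $u'$ exceeds $-x$. In both cases $u'\ge0$ and $x+u'>0$.

Let $\Lambda$ be $1+u'$ plus the largest absolute increment among these finitely many backups. By responsiveness, choose a backup $\omega^+$ with $y=A$ and value $W\ge\Lambda$. All its increments equal $-W$, and $W$ can be arbitrarily large.

**Labeled states.** We build a finite tree whose states carry real labels, with label zero at terminal states. A state of type $\omega=(\mu,A,y,\pi,v)$ and label $z$ has completion distribution $\mu$ and rewards $r(s,a)=A_a$. Action $a$ leads to a distribution over states with mean label $z+d_a-v$.

Since $\mu\cdot A=0$, induction gives $V^\mu\equiv0$ and $A^\mu(s,\cdot)=A$. Let $V$ be the label function. The Bellman targets are then $y+(z-v)\mathbf 1$, and $V(s)=v+(z-v)$. By closure under shifts, the labels and the distributions $\pi$ form a solution. Moreover, $J(\mu)=0$.

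**Exits.** We define a distribution $\mathrm{Exit}(z)$ over subtrees, with mean root label $z$.

- If $0\le z\le W$, enter a state of type $\omega^+$ and label $W$ with probability $z/W$, and otherwise terminate. All actions at that state terminate.
- If $z>W$, enter a state of type $\omega^+$ and label $z$, followed by $\mathrm{Exit}(z-W)$.
- If $z<0$ and $u'>0$, enter a state of type $\omega^-$ and label $z$. Action $a$ leads to $\mathrm{Exit}(z+d^-_a-v^-)$.

For $z\ge0$, the exit takes at most $z/W+1$ decisions. For $z<0$, each step raises the label by between $u'$ and $\Lambda$ until it is nonnegative, so the exit takes at most $\lceil|z|/u'\rceil+1$ decisions. In either case, its total reward has magnitude $O(1+|z|)$. Implicit constants depend only on the chosen backups and weights.

**The main tree.** Fix $N$ and set $X_0=Nx$. In round $j$, stop and enter $\mathrm{Exit}(X_j)$ if
$$j=N\qquad\text{or}\qquad X_j<\Lambda-u'(N-j).$$
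Otherwise, the environment draws $i$ with probability $p_i$. If $i=0$, no decision occurs and $X_{j+1}=X_j$. If $i\ge1$, the learner enters a state of type $\omega_i$ and label $X_j$, and $X_{j+1}$ is $X_j$ plus the increment of the chosen action. All random draws are absorbed into the transition kernel and the initial distribution.

Let $\tau$ be the stopping round. On every path,
$$-u'(N-\tau)\le X_\tau\le2\Lambda N .$$
For $\tau=0$, the left inequality follows from $x>-u'$. For $\tau>0$, it holds because round $\tau-1$ did not stop and every increment is at least $u'-\Lambda$. The right inequality uses $|x|\le\Lambda$. Thus every required exit is defined, and the horizon is at most $N(1+2\Lambda/W)+1$.

**The return.** Under $\pi$, each round has mean increment $-x$ and mean reward $g$. Hence $S_j=X_j-(N-j)x$, stopped at $\tau$, is a martingale starting at zero whose increments have variance at most $\Lambda^2$. It follows that $\mathbb E|S_\tau|\le\Lambda\sqrt N$.

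If $\tau<N$, the stopping condition gives $(x+u')(N-\tau)<\Lambda+|S_\tau|$. Therefore $\mathbb E(N-\tau)=O(\sqrt N)$, and also $\mathbb E|X_\tau|=O(\sqrt N)$. Consequently,
$$J(\pi)=g\,\mathbb E\tau+O(1+\mathbb E|X_\tau|)=gN+O(\sqrt N).$$
Taking $N=\lfloor(H-1)/(1+2\Lambda/W)\rfloor$ yields
$$\liminf_{H\to\infty}\frac{L_H}{H}\ge\frac{-g}{1+2\Lambda/W}.$$
Let $W\to\infty$, then take the supremum in (7). Each construction uses finitely many backups, and hence finitely many rewards. This proves Theorem 1. ∎

**Proof of Corollary 1.** By Theorem 1, safety is equivalent to $\rho=0$. Since the minimum is attained, this means $\phi(\lambda)=\lambda u=0$ for some $\lambda\ge0$. The case $\lambda=0$ says that $g\ge0$ always, and the case $\lambda>0$ is (4). In the latter case $D\ge0$, and the identity in (6), started from any state, gives $V^\pi-V^\mu\ge\lambda D$. ∎

### A.2 Blind rules

**Proof of Theorem 2(a).** In a backup of a blind rule, we may replace $(\mu,A)$ by $(\mu',A-(\mu'\cdot A)\mathbf 1)$ for any $\mu'$ and keep $(y,\pi,v)$.

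First take $\mu'$ concentrated on a maximizer of $A$. The condition $g\ge0$ becomes $\pi\cdot A\ge\max A$. The second inequality of (4) becomes the left inequality of (5).

Next take $\mu'=\pi$. Then $g=0$, and the first inequality of (4) becomes $b\le0$. This is the right inequality of (5).

Conversely, $\max A\ge0$. So selecting maximizers of $A$ gives $g\ge0$, and (5) gives (4) with $\lambda=1$. ∎

**Proof of Theorem 2(b).** Rule (1) is a blind comparison rule. Minimizing along the direction $\mathbf 1$ gives $\bar q=\bar y$, so $v\ge\bar y$. Taking $\mu$ concentrated on action 1 and $y=A=(0,t,\dots,t)$ shows that the rule is responsive. We exclude both alternatives in (a).

Choose $A$ and $q$ with different unique maximizers. A finite convex function has a subgradient everywhere, so we can take $y\in q+\partial_q\ell(q,A)$. Then $q$ solves (1), and the rule does not select the maximizer of $A$.

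Now choose $A$ such that $0$ does not minimize $\ell(\cdot,A)$. At $y=0$, the solution $q^0$ of (1) is nonzero and has mean zero. Its set $G$ of maximizers is therefore a proper subset of the actions. The solution of (1) is a proximal map, hence continuous in $y$. For $y=-\eta\mathbf 1_G$ with $\eta>0$ small, all greedy actions thus remain in $G$. Then $v\ge\bar y>-\eta=\pi\cdot y$, violating (5).

Hence $\rho>0$, and Theorem 1 gives the linear loss. ∎

### A.3 Centered guidance

**Convergence.** The COMPASS dynamics are $\dot q=y-q-\nabla_q\ell(q,T)$ at each state. Strict convexity of (1) and backward induction give a unique equilibrium, with values $q^\infty$ and targets $y^\infty$. Monotonicity of $\nabla_q\ell$ gives, almost everywhere,
$$\tfrac{d}{dt}\|q-q^\infty\|_2\le-\|q-q^\infty\|_2+\|y-y^\infty\|_2 .$$
Convergence follows by backward induction.

**Proof of Theorem 3(a).** Put $e=q-A$. At a coordinate $a$ minimizing $e$, the entry $[C\psi_\delta(Ce)]_a$ is nonpositive, so (2) gives $e_a\ge d_a$. Thus $v\ge\max A+\min e\ge\min d$, and $u=0$.

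Every entry of $C\psi_\delta(\cdot)$ has magnitude at most $2\delta(1-1/m)$. Since $b=\pi\cdot(q-y)$, we get $|b|\le2\beta\delta(1-1/m)$. For any $A$, a sufficiently large $y_1$ makes action 1 greedy, so $g$ takes every real value. Hence $\phi(\lambda)=\infty$ for $\lambda\ne1$, and $\rho=\sup[b]_+$.

To attain the bound, take $e=(-m\delta,0,\dots,0)$ and choose $A$ with $A_1-A_a>m\delta$ for all $a\ne1$. Set $q=A+e$ and define $y$ by (2). Action 1 is greedy and $\psi_\delta(Ce)=(-\delta,\delta,\dots,\delta)$. Therefore $b=2\beta\delta(1-1/m)$. ∎

**Proof of Theorem 3(b).** For $\delta=\infty$, equation (2) solves to $q=y-\varepsilon C(y-Q^\mu)$. Define
$$U=(1-\varepsilon)V+\varepsilon V^\mu,\qquad I_a=r(s,a)+P_aU,\qquad M=\max_aI_a .$$
Then $q_a=I_a+\varepsilon\,\overline{(y-Q^\mu)}$, so $\pi$ is greedy for $I$. Since $I-Q^\mu=(1-\varepsilon)(y-Q^\mu)$,
$$U=(1-\varepsilon)M+\varepsilon V^\mu+\varepsilon\,\overline{(I-Q^\mu)} . \tag{8}$$

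*Upper bound.* If $U\ge V^\mu$ at all successors, then $I\ge Q^\mu$ and $M\ge V^\mu$, so (8) gives $U\ge V^\mu$. These inequalities therefore hold everywhere. Since $Q^\mu\ge0$, equation (8) also gives $U\le(1+\varepsilon)M$.

With one decision left, $I=Q^\mu=r$, so $U\le M=V^\pi$. Suppose $U\le(1+\varepsilon)^{n-2}V^\pi$ whenever at most $n-1$ decisions remain. With at most $n$ remaining, nonnegativity of rewards gives
$$M=\sum_a\pi(a\mid s)\big(r(s,a)+P_aU\big)\le(1+\varepsilon)^{n-2}V^\pi ,$$
and hence $U\le(1+\varepsilon)^{n-1}V^\pi$. At $n=H$, we obtain $V^\mu\le M\le(1+\varepsilon)^{H-2}V^\pi$.

*Lower bound.* Fix $\theta\in(0,1)$. At $s_1$, every action terminates with reward 1, so $U(s_1)=1$. Given $t=U(s_{n-1})$, construct $s_n$ as follows.

- Action 1 leads to $s_{n-1}$ with zero reward.
- Action 2 terminates with reward $\theta t$. The completion policy takes it.
- Every other action leads, with zero reward, to a final *decoy* state. There, one action pays $\theta t/(1-\varepsilon)$, the rest pay zero, and $\mu$ takes zero.

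By (8), each action leading to the decoy has $I_a=\theta t$ and $Q^\mu_a=0$. Thus action 1 is uniquely greedy, and
$$U(s_n)\ge t\,\big[1-\varepsilon+\varepsilon\theta+\varepsilon\theta(1-2/m)\big].$$
Starting from $s_H$, the learner earns 1 and $\mu$ earns $\theta U(s_{H-1})$. Letting $\theta\to1$ proves the bound.

Scaling all rewards by a small positive constant preserves the ratio and places every residual in the quadratic region of any given Huber loss. ∎

### A.4 Safe anchors

**Proof of Theorem 4(a).** Weighted centering solves to $q=y-\varepsilon(d-(\nu\cdot d)\mathbf 1)$. It is responsive because $q=A$ when $y=A$. Its policy is greedy for $A+(1-\varepsilon)d$, and $b=\varepsilon(\nu-\pi)\cdot d$.

Suppose $\nu=\mu$. Greediness gives $g+(1-\varepsilon)\pi\cdot d\ge(1-\varepsilon)\mu\cdot d$, which is $(1-\varepsilon)b\le\varepsilon g$. Also $v\ge\mu\cdot q=\mu\cdot d\ge\min d$. Thus (4) holds with $\lambda=1-\varepsilon$.

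Conversely, suppose the rule is safe. Large targets can force $g<0$, so (4) holds for some $\lambda>0$. At $y=-\beta A$, all actions tie and $v=-\beta\,\nu\cdot A$. The greedy choice $\pi=\mu$ has $g=0$ and $b=-\beta\,\nu\cdot A$. Hence $\nu\cdot A\ge0$ whenever $\mu\cdot A=0$. Applying this to $\pm A$ forces $\nu=\mu$.

Tie-breaking is immaterial here. Each action becomes uniquely greedy under an arbitrarily small perturbation of $y$, and the limiting inequalities can be averaged under $\mu$. ∎

**Proof of Theorem 4(b).** In this proof, let $d=y-T$ and $w=e-(\min e)\mathbf 1$.

*Equilibrium.* The equilibrium condition is $w_a+\beta\psi_\delta(w_a)=d_a-\min e$. The left side is an increasing bijection of $[0,\infty)$ onto itself. Taking minima gives $\min e=\min d$, and then each $w_a$ is uniquely determined. These values do solve the equation. Backward induction therefore gives a unique equilibrium.

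*Convergence.* Let $\Delta=q-q^\infty$ at a state. Since $\min e-\min e^\infty\le\max\Delta$, a coordinate maximizing $\Delta$ has $w_a\ge w_a^\infty$. At that coordinate, $\dot\Delta_a\le-\Delta_a+\|y-y^\infty\|_\infty$. The symmetric inequality holds at a minimizing coordinate. As in the maximal-coordinate argument of Anonymous (2027), almost everywhere,
$$\tfrac{d}{dt}\|\Delta\|_\infty\le-\|\Delta\|_\infty+\|y-y^\infty\|_\infty .$$
Backward induction gives convergence.

*Return.* At equilibrium, $y_a-q_a=\beta\psi_\delta(w_a)\in[0,\beta w_a]$ and $w_a+(y_a-q_a)=d_a-\min d$. Hence
$$y_a-\varepsilon(d_a-\min d)\le q_a\le y_a .$$
The right inequality gives $V\le V^\pi$ by induction.

For the left, put $f=T-Q^\sigma$ and $k=y-Q^\sigma=P(V-V^\sigma)$, so that $d=k-f$. Then
$$q_a-Q^\sigma_a\ge(1-\varepsilon)k_a+\varepsilon\big(f_a+\min(k-f)\big)\ge\min k-\varepsilon\,\mathrm{sp}(f).$$
Since $\max_aQ^\sigma_a\ge V^\sigma$, it follows that $V-V^\sigma\ge\min_aP_a(V-V^\sigma)-\varepsilon\,\mathrm{sp}(f)$. Iterating over at most $H$ decisions and using $V^\pi\ge V$ proves the claim. ∎

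### A.5 Completion statistics

**Lemma.** Let $F$ be a finite mixture of bounded distributions on $[0,\infty)$, each with $B_K\le t$. Then $B_K(F)\le c_Kt$.

*Proof.* For any such distribution function $G$,
$$B_K(G)=t-\int_0^tG^K+\int_t^\infty(1-G^K). \tag{9}$$
If $B_K(G)\le t$, then $p=G(t)>0$. Below $t$, we have $G^K\le p^{K-1}G$. Above $t$, we have $1-G^K\ge Kp^{K-1}(1-G)$. Substituting in (9) and dividing by $p^{K-1}$ gives
$$K\int_t^\infty(1-G)\le\int_0^tG. \tag{10}$$
This says that the $K/(K+1)$-expectile is at most $t$; comparisons of this kind appear in Delbaen (2013).

Inequality (10) is linear in $G$, so it also holds for $F$. Applying (9) to $F$ and using $1-F^K\le K(1-F)$ gives
$$B_K(F)\le t+\int_0^t(F-F^K)\le c_Kt .\qquad∎$$

**Proof of Theorem 5.** Let $U(s)$ now denote $B_K$ of the return of $\mu$ from $s$. Since transitions are deterministic, action $a$ has score $I_a=r(s,a)+U(s')$. Put $M=\max_aI_a$.

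Because $B_K$ dominates the mean, $V^\mu\le M$. The lemma gives $U\le c_KM$. With one decision left, $U\le M=V^\pi$. The induction in the proof of Theorem 3(b), with $c_K$ in place of $1+\varepsilon$, gives the upper bound.

For sharpness, use the same chain with two changes at $s_n$, where again $t=U(s_{n-1})$. At the decoy, $\mu$ receives $R=\theta t/(1-(1-p)^K)$ with probability $p$ and zero otherwise, so the decoy has score $\theta t$. At $s_n$, $\mu$ enters the decoy with probability $w$ and otherwise takes the sure reward $\theta t$.

Action 1 remains uniquely greedy, and as $p\to0$,
$$U(s_n)=\theta t\big[1-w^K(1-p)^K\big]+(R-\theta t)\big[1-(1-wp)^K\big]\ \longrightarrow\ \theta t\,(1+w-w^K).$$
Choose $w=K^{-1/(K-1)}$ at $s_2,\dots,s_{H-1}$, and $w=0$ at $s_H$. Then $J(\pi)=1$, while $J(\mu)=\theta U(s_{H-1})\to c_K^{H-2}$ as $p\to0$ and $\theta\to1$. ∎
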